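# COMAL with the DPO Loss: A Sharp Regularization Threshold for Alignment with General Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

COMAL (Liu et al., 2024) reaches a Nash policy under general preferences by solving a KL-regularized game, making the solution the new reference policy, and repeating. It is proposed as a meta-algorithm that accepts many preference losses, including DPO, and needs no decay of its regularization. We determine how far this extends, for tabular policies, on-policy population losses and exactly solved stages.

With the DPO loss and a bounded regularization schedule $(\beta_t)$, COMAL converges on every game with a unique Nash policy, from every full-support start, **if and only if** the ratio of $1/\beta_t$ to $1+\sum_{s<t}1/\beta_s$ is unbounded. Constant, polynomial and geometric schedules all fail. For every failing schedule and every $\varepsilon\in(0,1)$, we construct an initial policy and a game with $O(1/\varepsilon)$ responses, satisfying COMAL's full-support assumption, in which one fixed opponent beats every iterate with probability at least $1-\varepsilon$.

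We also show that, at any constant regularization, five responses defeat every smooth, strictly convex loss whose link is nonlinear near zero. Among analytic losses with linear odd part, a class containing DPO and IPO, only IPO retains COMAL's guarantee.

## 1 Introduction

Direct preference optimization (DPO; Rafailov et al., 2023) is a standard way to train a language model on pairwise comparisons. Its derivation assumes the Bradley–Terry (BT) model, which cannot express cyclic preferences. For general preferences, the natural target is a Nash policy of a symmetric zero-sum game. Such a policy wins at least half the time against any opponent (Munos et al., 2024; Swamy et al., 2024).

Liu et al. (2024) reach this target with COMAL. Each stage solves a regularized game around a reference policy and then replaces the reference by the solution. If the game has a full-support Nash policy, the last iterate converges at every fixed regularization strength. Liu et al. list DPO among the methods that can solve a stage, but they justify it as a prox operator only for BT rewards.

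There are good reasons to expect DPO to work in general. Its on-policy solution differs from the regularized equilibrium (Calandriello et al., 2024), but refreshing the reference removes this bias locally. Indeed, we show that a unique Nash policy is always a locally attracting fixed point. This leaves the global question:

**Question:** Which losses and regularization schedules allow COMAL to reach a Nash policy under general preferences?

**Our Contributions:** We solve every stage exactly, with unlimited on-policy comparisons and unrestricted policies. The failures below therefore involve no sampling, optimization or approximation error.

**Lower bound for DPO.** Suppose $\beta_t$ is bounded and each step $1/\beta_t$ is at most a constant times $1+\sum_{s<t}1/\beta_s$. Then, on a suitable game and initialization, all checkpoints and all their mixtures lose to one fixed opponent with probability arbitrarily close to one (Theorem 1).

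**Matching guarantee.** Every other bounded schedule converges on all games with a unique Nash policy (Theorem 2). In comparison, freezing the reference makes *any* schedule with $\beta_t\to0$ drive exploitability to zero. With DPO, refreshing the reference can thus turn a convergent method into a nonconvergent one.

**Other losses.** A link that is nonlinear near zero already causes failure on five responses, at any constant regularization (Theorem 3). This singles out the squared loss among analytic losses with linear odd part (Corollary 1).

## 2 Background

We consider one instruction and a finite response set $\mathcal Y$. A policy is a distribution on $\mathcal Y$.

**Definition 1 (Alignment Game).** A game is a skew-symmetric matrix of margins $M_{ij}=2\mathbb P(i\succ j)-1\in(-1,1)$. Win rates and exploitability are
$$\mathbb P(q\succ\pi)=\tfrac12(1+q^\top M\pi),\qquad \operatorname{gap}(\pi)=\max_i(M\pi)_i\ge0 .$$
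A *Nash policy* is a policy with gap zero.

If a Nash policy $\pi^\star$ has full support, skew-symmetry gives $M\pi^\star=0$. It then also forces every other Nash policy into the kernel of $M$.

**Definition 2 (Loss and Link).** A *loss* is a $C^3$ function $\ell:\mathbb R\to\mathbb R$, bounded below, with $\ell''>0$ and $\ell'(0)<0$. We rescale its value and argument so that $\ell'(0)=-1$ and $\ell''(0)=1$. For $|v|<1$, put
$$F(x,v)=\tfrac{1+v}{2}\ell'(x)-\tfrac{1-v}{2}\ell'(-x)=f(x)-v\,w(x),$$
where $f$ is odd and $w$ is even. The *link* $\psi(v)$ is the unique zero of $F(\cdot,v)$.

The function $F$ is strictly increasing in $x$, with $F(0,v)=-v$ and $F(-x,-v)=-F(x,v)$. The link is odd and $C^1$, has the sign of $v$, and satisfies $\psi'(0)=1$.

| Loss | $\ell(x)$ | $F(x,v)$ | $\psi(v)$ |
|---|---|---|---|
| IPO (Azar et al., 2024) | $(x-1)^2/2$ | $x-v$ | $v$ |
| DPO | $\log(1+e^{-2x})$ | $\tanh x-v$ | $\operatorname{artanh}v$ |
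| Exponential (Tang et al., 2024) | $e^{-x}$ | $\sinh x-v\cosh x$ | $\operatorname{artanh}v$ |

When pairs are sampled from $\mu$, the population loss of implicit rewards $r\in\mathbb R^{\mathcal Y}$ is
$$\mathcal L_\mu(r)=\sum_{i,j}\mu_i\mu_j\,\mathbb P(i\succ j)\,\ell(r_i-r_j).$$
A stage is solved when the new policy minimizes this loss on its own samples.

**Definition 3 (COMAL with Loss $\ell$).** A *stage* from $\pi$ with coefficient $\beta>0$ is a policy $\pi'$ and a vector $r$ such that
$$\pi'_i=\pi_ie^{r_i/\beta},\qquad \sum_j\pi'_jF(r_i-r_j,M_{ij})=0\quad\text{for all }i. \tag{1}$$
A *run* starts from a full-support $\pi^0$ and obtains $\pi^t$ by a stage from $\pi^{t-1}$ with coefficient $\beta_t$. We call $h_t=1/\beta_t$ the *length* of step $t$ and write $H_t=1+\sum_{s\le t}h_s$.

Stages are exactly the fixed points of COMAL's INPO inner loop (Zhang et al., 2025) with $\ell$ as its loss:
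$$\log\mu^{k+1}=\eta\beta\log\pi+(1-\eta\beta)\log\mu^k+\eta\arg\min_r\mathcal L_{\mu^k}(r)+\text{const}.$$
For IPO, (1) defines the regularized Nash policy with $\tau=\beta/2$, so Definition 3 is the original COMAL. Theorem 1 of Liu et al. states that, for constant $\beta$, this run converges to a Nash policy whenever a full-support Nash policy exists.

We call the version with the DPO loss *COMAL-DPO*. In our normalization, the usual DPO coefficient is $2\beta$. Stages exist for every loss and are unique for DPO (Lemma 1).

## 3 Limits of the Meta-Algorithm

### 3.1 The DPO Loss

Call a schedule *$K$-tame* if $\beta_t\le K$ and $H_t\le KH_{t-1}$ for all $t$. Every constant, polynomially decaying or geometrically decaying schedule is $K$-tame for some $K$.

**Theorem 1.** *For every $K>1$ and every integer $N\ge16$, there exist*

- *a game with $4N+1$ responses whose Nash policy is unique and has full support,*
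- *a policy $q$, and*
- *a nonempty open set of initial policies,*

*such that every run of COMAL-DPO from this set with a $K$-tame schedule satisfies*
$$\mathbb P(q\succ\pi^t)\ge1-2/N\qquad\text{for all }t\ge0 .$$

One instance handles all $K$-tame schedules, including adaptively chosen ones. Since $q$ is fixed, selecting or mixing checkpoints does not help. On the same instance, COMAL with IPO converges for every constant $\beta$.

**Idea of the Construction.** Near an equilibrium of a subset of responses, a rare response with average margin $v$ changes its log-probability at rate about $\psi(v)$. The link is applied *after* averaging over opponents. A response that almost surely loses to all three members of a mixture therefore sinks arbitrarily fast. A response that almost surely beats only one or two members rises at a bounded rate.

We use this asymmetry to make rock–paper–scissors triples replace one another forever, each staying much longer than its predecessor. Every response in the support of $q$ beats all triples but one, and that one keeps it rare. The proof is in §C.

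**Theorem 2.** *For a bounded schedule $(\beta_t)$, the following are equivalent:*

1. *On every game with a unique Nash policy, every run of COMAL-DPO converges to that policy.*
2. *$\sup_t H_t/H_{t-1}=\infty$.*

*Moreover, on every game and for every schedule, $\operatorname{gap}(\pi^t)\le C_0\beta_tH_{t-1}$, where $C_0$ depends only on the game and $\pi^0$.*

For example, $\beta_t=1/t!$ succeeds and $\beta_t=100^{-t}$ fails. With the reference frozen at $\pi^0$, both drive the gap to zero by Lemma 6.

At moderate regularization, the failure requires a game without a Condorcet winner.

**Proposition 1.** *If one response has positive margin against all others and $\beta_t\le1$ for all $t$, then COMAL-DPO converges to that response.*

The main language-model experiments of Liu et al. use an equal mixture of two BT models. Its margin is $\frac12[\tanh(\Delta_1/2)+\tanh(\Delta_2/2)]$, where $\Delta_1,\Delta_2$ are the two reward differences. This has the sign of $\Delta_1+\Delta_2$, so barring ties that oracle has a Condorcet winner. Theorem 2 and Proposition 1 are proved in §D.

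### 3.2 General Losses

**Theorem 3.** *Let $\ell$ be a loss whose link is not linear on any neighborhood of $0$, and let $K\ge1$. There are a five-response game whose Nash policy is unique and has full support, a nonempty open set of initial policies, and $c>0$, such that every run from this set with $\beta_t\in[1/K,K]$ satisfies*
$$\liminf_t\operatorname{gap}(\pi^t)\ge c .$$
*All preference probabilities can be taken arbitrarily close to $1/2$.*

The proof is in §E.

**Corollary 1.** *Fix a constant $\beta>0$. Let $\ell$ be a real-analytic loss with $\ell(x)-\ell(-x)$ linear. Every run converges to a Nash policy on every game with a full-support Nash policy if and only if $\ell$ is the IPO loss, up to an additive constant.*

*Proof.* Here $w\equiv1$, so $\psi=f^{-1}$. By Theorem 3, convergence forces $f(x)=x$ near $0$, and hence everywhere by analyticity. Thus $\ell'(x)=x-1$. The converse is Theorem 1 of Liu et al. ∎

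**Relation to Previous Work.** These results do not contradict the theorems of Liu et al., which assume that the regularized game is solved. They also differ from the known cycling of iterative DPO (Liu et al., 2024; Chen et al., 2026). That cycling is a local instability caused by sampling from the previous policy. It affects IPO as well, and COMAL was designed to remove it. The obstruction here persists after it is removed, and it separates the two losses.

## 4 Conclusion

COMAL's guarantee depends on its loss. With exact on-policy stages and bounded regularization, DPO converges on all games with a unique Nash policy exactly when single steps outweigh the entire past by unbounded factors. Otherwise it can lose almost every comparison to a fixed opponent. Among analytic losses with linear odd part, only the squared loss keeps the guarantee at constant regularization.

## A Related Work

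**Reference Updates in Games.** COMAL instantiates the conceptual prox method (Nemirovski, 2004). Perolat et al. (2021), Abe et al. (2024), Wang et al. (2025) and Tiapkin et al. (2025) analyze related schemes, all driven by the true payoff gradient. The lower bounds of Cai et al. (2024) concern slow convergence under that feedback, whereas ours concern nonconvergence caused by the loss.

**Online and Iterative DPO.** Gorbatovski et al. (2024) refresh the DPO reference in practice. Two theoretical works are closest to ours. Calandriello et al. (2024) identify the online IPO solution with the regularized Nash policy and show that online DPO differs from it, with the reference held fixed. Chen et al. (2026) study explicit IPO and DPO iterations with moving samplers and references, and prove local instability for both on rock–paper–scissors. Azar et al. (2024) had already identified DPO's unbounded link as a source of overfitting.

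**Evolutionary Dynamics.** Attracting heteroclinic cycles go back to May and Leonard (1975). The product-of-rates criterion and average Lyapunov function in §E are standard tools for them (Hofbauer and Sigmund, 1998). Hofbauer and Weibull (1996) showed that nonlinear responses to payoffs can change which strategies survive. Viossat (2008) used cycles to eliminate equilibrium strategies in general-sum games. Lemma 4 is an elementary perturbed form of the stabilization of primitive min-plus recurrences (Baccelli et al., 1992).

## B Properties of a Stage

Write $h=1/\beta$. For any set $W$ of positive mass, (1) gives
$$h\min_{i\in W}r_i\le\log\frac{\pi'(W)}{\pi(W)}\le h\max_{i\in W}r_i . \tag{2}$$
For DPO, the second part of (1) reads
$$(M\pi')_i=\phi(r_i),\qquad \phi(x)=\sum_j\pi'_j\tanh(x-r_j). \tag{3}$$
The function $\phi$ is increasing and 1-Lipschitz.

**Lemma 1.** *Let $\pi$ have full support, and put $R=(|\mathcal Y|-1)\max_{i,j}\psi(M_{ij})$. A stage from $\pi$ exists, and every such stage has $\|r\|_\infty\le R$. For DPO, the stage is unique and continuous in $\beta$.*

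*Proof.* For full-support $\mu$, the function $\mathcal L_\mu$ is strictly convex and coercive modulo constants. Its centered minimizer $r(\mu)$ is therefore unique and continuous in $\mu$.

Split the responses between two consecutive values of $r(\mu)$, and let $U$ be the upper part. Sum the first-order conditions over $U$. The terms inside $U$ cancel, leaving
$$\sum_{i\in U,\,j\notin U}\mu_i\mu_jF(r_i-r_j,M_{ij})=0 .$$
Consecutive values thus differ by at most $\max\psi(M_{ij})$, so $\max r-\min r\le R$.

The normalization of $\pi e^{h r(\mu)}$ defines a continuous self-map of the set of policies $\mu\ge e^{-hR}\pi$. Brouwer's theorem gives a stage. In any stage $\min r\le0\le\max r$, so $\|r\|_\infty\le R$.

Now let $(\mu,r)$ and $(\nu,s)$ be two DPO stages. By (3),
$$0=\nu^\top M\mu+\mu^\top M\nu=\tfrac12\sum_{i,j}(\nu_i\mu_j-\nu_j\mu_i)\big[\tanh(r_i-r_j)-\tanh(s_i-s_j)\big].$$
Since $(r_i-r_j)-(s_i-s_j)=\beta\log\frac{\nu_j\mu_i}{\nu_i\mu_j}$, each term is negative unless $\nu_i\mu_j=\nu_j\mu_i$. Hence $\mu=\nu$. Continuity follows from uniqueness and the bound on $r$. ∎

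Both constructions divide responses into three *types* that play rock–paper–scissors. Let $C$ be the skew-symmetric $3\times3$ matrix with $C_{\alpha,\alpha+1}=1$, indices modulo 3. Let $u$ be uniform on the three types, and put $V(m)=\mathrm{KL}(u\|m)$. Call $m$ *balanced* if $V(m)\le1/100$. By Pinsker's inequality, a balanced $m$ has all coordinates at least $1/4$.

**Lemma 2.** *For each $K\ge1$ there is $c_K>0$ with the following property. Suppose that $0<a\le1$, $h\ge1/K$, $m$ is balanced, and the distribution $m'$ satisfies*
$$\log(m'/m)=h(aCm'+\xi)+\text{const},\qquad\|\xi\|_\infty\le c_Ka^2 .$$
*Then $V(m')\le1/100-c_Ka^2$.*

*Proof.* The vector $Cm'$ has sum zero and vanishes only at $m'=u$. By compactness, there is $c_1\in(0,1]$ such that $\max_\alpha(Cm')_\alpha\ge c_1$ whenever $V(m')\ge1/200$. Take $c_K=\min\{1/200,\,c_1^2/(128K^2)\}$. If $V(m')<1/200$, we are done.

Otherwise, put $z=\log(m'/m)$ and choose a maximizing $\alpha$. Since $\langle m',z\rangle=\mathrm{KL}(m'\|m)\ge0$,
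$$z_\alpha\ge z_\alpha-\langle m',z\rangle\ge h(ac_1-2c_Ka^2)\ge hac_1/2 .$$
Thus $m'_\alpha-m_\alpha\ge hac_1/8$. Using $u^\top C=0$ and Pinsker's inequality,
$$V(m)-V(m')=\mathrm{KL}(m'\|m)+h\langle u-m',\xi\rangle\ge h^2a^2\Big(\frac{c_1^2}{32}-2Kc_K\Big)\ge c_Ka^2 .\qquad∎$$

## C Proof of Theorem 1

Given $K$ and $N$, choose parameters in this order:

1. a small $a>0$, and $b=a^3$;
2. a large $\Lambda$, and $\zeta=e^{-3\Lambda^N}$;
3. a large $S$, which affects only the initial policy.

In this section, $o(\cdot)$ refers to $\Lambda\to\infty$. It is uniform over time, schedules and all sufficiently large $S$.

### C.1 The Game

The *core* responses are the pairs $(n,\alpha)$, with generation $n\in\mathbb Z_N$ and type $\alpha\in\{0,1,2\}$. Let $G_n$ denote generation $n$, and put $L_\alpha=\Lambda^{N-3-\alpha}$. Define
$$\bar M_{(n,\alpha),(n+k,\alpha')}=\begin{cases}aC_{\alpha\alpha'}&k=0,\\ aC_{\alpha\alpha'}-b&k=1,\\ -\tanh L_\alpha&k=\alpha+2,\\ -1/2&k\in\{2,3,4\}\setminus\{\alpha+2\},\\ 0&5\le k\le N-5.\end{cases}$$
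Skew-symmetry determines the remaining core entries.

Add *challengers* $z_n$ for $n\in\mathbb Z_N$, which tie with one another. Challenger $z_n$ has margin $-\tanh\Lambda^N$ against $G_n$, and margin $1-1/N$ against the rest of the core. Let $q$ be uniform on the challengers. Its margin against every core response is
$$\gamma=\frac{(N-1)(1-1/N)-\tanh\Lambda^N}{N}\ge1-\frac3N .$$

One more response $y$ provides a full-support equilibrium. For a core response $i$, let $\delta_i$ be its average margin against the core, so that $|\delta_i|\le4/N\le1/4$. Set
$$\bar M_{iy}=(\gamma-\delta_i)/2\in[1/4,5/8],\qquad \bar M_{z_ny}=-\gamma/2 .$$
Let $\pi^\star$ put mass $1/4$ uniformly on the core, $1/4$ uniformly on the challengers, and $1/2$ on $y$. The core and challenger coordinates of $\bar M\pi^\star$ vanish by construction. The last coordinate then vanishes by skew-symmetry.

Since $4N$ is even, there is a skew-symmetric $E$ with kernel exactly $\mathbb R\pi^\star$. On $(\pi^\star)^\perp$, the determinant of $\bar M+xE$ is a nonzero polynomial in $x$. Choose $x$ so that this determinant is nonzero and $M=\bar M+xE$ is entrywise within $\zeta$ of $\bar M$. Then $M$ is a game whose unique Nash policy is $\pi^\star$.

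### C.2 Initialization and Epochs

The *depth* of response $i$ at time $t$ is $D_i(t)=-\log\pi^t_i$. We index generations and challengers by all integers, periodically. The following scales are not periodic. Put $s_n=\Lambda^nS$ for $n<0$, with $s_n$ for $n\ge0$ defined below, and put
$$d_{j,\alpha}=L_\alpha\,s_{j+\alpha+2}.$$
The initial depths are as follows.

- For $-N<j<0$, response $(j,\alpha)$ has depth $d_{j,\alpha}=\Lambda^{j+N-1}S$ if $j+\alpha+2<0$, and depth $S$ otherwise.
- Every challenger has depth $\Lambda^NS$, and $y$ has depth $S$.
- The remaining mass is divided equally over $G_0$.

Our open set consists of the policies whose depths differ from these by less than $1/1000$.

Define the clock $T_t=S/\sqrt\Lambda+\sum_{s\le t}h_s$. For $S\ge\sqrt\Lambda$, tameness gives $T_t\le KT_{t-1}$ and $h_t\ge1/K$. Starting from $t_0=0$, set
$$s_n=\min_\alpha D_{(n+1,\alpha)}(t_n),\qquad t_{n+1}=\min\{t>t_n:T_t\ge\sqrt\Lambda\,s_n\}.$$
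*Epoch $n$* consists of the steps $t_n<t\le t_{n+1}$. Its *active set* is $Q_n=G_n\cup G_{n+1}$. A step $t$ of epoch $n$ is *clean* if both $\pi^{t-1}$ and $\pi^t$ put mass at most $\zeta$ outside $Q_n$.

**Lemma 3.** *Consider a clean step $t$ of epoch $n$. Let $\hat\pi$ be $\pi^t$ conditioned on $Q_n$.*

1. *Every response satisfies $|r_i-\operatorname{artanh}(\bar M\hat\pi)_i|\le6a$. If $\pi^t(G_{n+1})\le\zeta$, the same holds with conditioning on $G_n$.*
2. *Let $m,m'$ be the type distributions of $\pi^{t-1},\pi^t$ conditioned on $Q_n$. If $m$ is balanced, then $V(m')\le1/100-c_Ka^2$.*
3. *For $j\in\{n-1,n\}$ and every $\alpha$, we have $r_{(j+1,\alpha)}-r_{(j,\alpha)}\ge b/2$.*

*Proof.* We have $M\pi^t=\bar M\hat\pi+O(\zeta)$, so the active coordinates of $M\pi^t$ are at most $3a/2$ in absolute value. Let $\sigma$ be the difference between the largest and smallest active reward. Subtract the two corresponding equations (3), and use $\tanh x+\tanh x'\ge\tanh(x+x')$ for $x,x'\ge0$. Inactive responses contribute nonnegative terms, so
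$$(1-\zeta)\tanh\sigma\le3a .$$
Hence $\sigma\le4a$. Applying (2) to $Q_n$ now gives $|r_j|\le5a$ on $Q_n$.

For every $i$, it follows that
$$\tanh(r_i-5a)-2\zeta\le(M\pi^t)_i\le\tanh(r_i+5a)+2\zeta .$$
All entries of $\bar M$ have absolute value at most $1-e^{-2\Lambda^N}$. An error of $O(\zeta)$ therefore changes the relevant value of $\operatorname{artanh}$ by $O(e^{-\Lambda^N})$. This proves item 1.

For an active $i$ of type $\alpha$, expanding (3) gives $r_i=a(Cm')_\alpha+\langle\hat\pi,r\rangle+O(a^3)$. Item 2 follows from (2) and Lemma 2.

For $j\in\{n-1,n\}$, row $(j+1,\alpha)$ of $\bar M$ exceeds row $(j,\alpha)$ by at least $b$ on every active column. Since $\phi$ is increasing and 1-Lipschitz, item 3 follows. ∎

A long step can change the duration of an epoch by a constant factor. The next lemma prevents these errors from accumulating between neighboring epochs.

**Lemma 4.** *Let $p\ge1$ be an integer. Suppose $|x_k-\min(x_{k-p},x_{k-p-1},x_{k-p-2})|\le c$ for all integers $k\le n$. Then $|x_k-x_{k-1}|\le2c(p+2)^2$ for all $k\le n$.*

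*Proof.* Every integer at least $p^2$ is a sum of copies of $p$ and $p+1$. Hence $x_j\le x_k+c(j-k)$ whenever $k+p^2\le j\le n$.

Let $i,j\le n$ be adjacent. Starting from $i$, follow minimizing indices backward until first reaching some $k\le i-p^2-1$. Then $i-k\le p^2+p+2$ and $x_i\ge x_k-c(i-k)$. Therefore $x_j-x_i\le c(2p^2+2p+5)$. ∎

### C.3 Inactive Responses Stay Rare

**Lemma 5.** *Consider a finite $K$-tame run from our open set whose steps are all clean. Throughout epoch $n$, every response outside $Q_n$ has depth at least $S/2$. At time $t_{n+1}$, so does every response in $G_n$.*

*Proof.* All statements concern times that the run reaches. Put $c=\log\max(4K,4/b)$ and $\Gamma=e^{2cN^3}$. Neither depends on $\Lambda$. We prove by induction on $n$ that
$$e^{-c}\le D_{(k+1,\alpha)}(t_k)\big/d_{k+1-N,\alpha}\le e^c\qquad(0\le k\le n,\ \text{all }\alpha). \tag{4}$$
The initialization gives the case $n=0$. Assume (4) for $n$.

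**Scales.** With $x_k=\log(s_k/\Lambda^k)$, we have $d_{k+1-N,\alpha}=\Lambda^k\exp(x_{k-(N-3-\alpha)})$. Lemma 4 therefore applies with $p=N-5$, its hypothesis being trivial for $k<0$. It gives
$$\Gamma^{-1}\le \frac{s_k}{\Lambda^{k-k'}s_{k'}}\le\Gamma\qquad(k,k'\le n,\ |k-k'|\le N). \tag{5}$$
In particular, $s_k\ge s_0\ge S-1$ for $0\le k\le n$. By (5), tameness and induction on $k\le n$,
$$T_{t_k}=o(s_k),\qquad T_t\le K\sqrt\Lambda\,s_k\ \text{ throughout epoch }k. \tag{6}$$
Below, all epochs have indices between $0$ and $n$.

Call a step $t$ of epoch $k$ *early* if $T_t\le s_k/2$, and *late* if $T_t\ge3s_k/b$. Once the early steps have ended, tameness and (6) show that their total length is at least $(1/(2K)-o(1))s_k$. The steps that are not late have total length at most $3s_k/b$.

Active rewards have absolute value at most 1. In early steps, $G_{k+1}$ therefore has depth at least $s_k/2$ and mass at most $\zeta$. The second form of Lemma 3(1) applies to these steps.

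**Replacing a generation.** By Lemma 3(3), the difference $X_{k,\alpha}=D_{(k,\alpha)}-D_{(k+1,\alpha)}$ grows by at least $b/2$ per unit of clock time during epochs $k$ and $k+1$.

At time $t_k$, (4) and (5) give $X_{k,\alpha}\ge-e^c\Gamma s_k$. For large $\Lambda$, we thus have $X_{k,\alpha}\ge s_k$ at time $t_{k+1}$. So $G_k$ has depth at least $s_k$ at that time and throughout epoch $k+1$. Similarly, $X_{-1,\alpha}(0)\ge S-2$, so $G_{-1}$ has depth at least $S-2$ throughout epoch 0.

At time $t_{k+1}$, changing the conditioning from $Q_k$ to $Q_{k+1}$ changes $V$ by $O(\zeta)$. Lemma 3(2) therefore keeps the active type distribution balanced at all times.

For some $\alpha$, we have $X_{k,\alpha}(t_k)\ge-s_k$. For this type, $X_{k,\alpha}\ge0$ in every late step. Balance then gives
$$\hat\pi(G_{k+1})\ge1/8\quad\text{in the late steps of epoch }k. \tag{7}$$

**Inactive core responses.** Fix $(j,\alpha)$ with $j>-N$. It is inactive in epochs $j+1,\dots,j+N-2$, and epoch $j+1$ was just handled. Put $k=j+\alpha+2$. In epochs $j+2,\dots,k-1$, its margin against every active response is at most $-1/2$, so its depth increases.

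Suppose $0\le k\le n$, and write $d=d_{j,\alpha}=L_\alpha s_k$. The reward of this response is always at least $-L_\alpha-1$. Its depth at time $t_{\max(j,0)}$ is at most $S+1$. By (6), its depth at time $t_k$ is $o(d)$.

During epoch $k$, Lemma 3(1) gives three further bounds on its reward:

- It is at most $6a$, because its margins against active responses are nonpositive.
- In early steps, it is within $6a$ of $-L_\alpha$.
- In late steps, it is at least $-2$, because (7) makes its average margin at least $-15/16$.

Its depth thus increases during the early steps. From their end until $t_{k+1}$,
$$\Big(\frac1{2K}-o(1)\Big)d\le D_{(j,\alpha)}\le\Big(\frac3b+o(1)\Big)d . \tag{8}$$
If $k<0$, then (8) holds at time 0, again with $d=d_{j,\alpha}$.

Now consider an epoch $k'$ with $k<k'\le j+N-2$. The margins of $(j,\alpha)$ against active responses are at least $-1/2$. They exceed $1/2$ only against responses of the form $(j-\alpha'-2,\alpha')$. These three responses lie in *three different generations*, so at most two are active. The remaining type has conditional mass at least $1/4$.

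The average margin therefore lies in $[-1/2,7/8]$, and the reward has absolute value at most 2. By (5), $d\ge\Lambda s_{k'}/\Gamma$. By (6), the total change of depth over these epochs is $o(d)$.

Thus (8) persists while the response is inactive. This keeps its depth above $S/2$. Taking $j=n+2-N$ also proves (4) for $n+1$.

**Other responses.** Response $y$ has margin at most $-1/4$ against the core, so its depth increases.

A challenger always has reward at most $\operatorname{artanh}(1-1/N)+6a\le N$. The depth of $z_k$ increases in every early step of epoch $k$, by at least $\Lambda^Ns_k/(3K)$ in total. From then through epoch $\min(n,k+N-1)$, it loses at most $NK\Gamma\Lambda^{N-1/2}s_k$, by (5) and (6). This is a vanishing fraction of the gain. Before its first such gain, its initial depth of about $\Lambda^NS$ covers the loss in the same way. ∎

**Proof of Theorem 1.** We show by induction that every step is clean. Suppose the steps before $t$ are clean. They determine the epoch $n$ containing step $t$. By Lemma 5 or the initialization, every response outside $Q_n$ has depth at least $S/2$ at time $t-1$.

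For $h\in[1/K,h_t]$, let $\nu(h)$ be the mass outside $Q_n$ after a stage of length $h$ from $\pi^{t-1}$. Each such choice gives a finite $K$-tame run. By Lemma 1, $\nu$ is continuous, and for large $S$,
$$\nu(1/K)\le|\mathcal Y|e^{R-S/2}<\zeta .$$
If $\nu(h)\le\zeta$, the step is clean, and Lemma 5 gives $\nu(h)\le|\mathcal Y|e^{-S/2}<\zeta$. So $\nu$ never equals $\zeta$, and continuity gives $\nu(h_t)<\zeta$.

Every iterate therefore puts mass at least $1-\zeta$ on the core. Hence $q^\top M\pi^t\ge\gamma-O(\zeta)\ge1-4/N$, which is the claimed win rate. ∎

## D Proofs of Theorem 2 and Proposition 1

**Lemma 6.** *A DPO stage from a full-support $\pi$ satisfies $\operatorname{gap}(\pi')\le\beta\big(1+\log(1/\min_i\pi_i)\big)$.*

*Proof.* By (3), $(M\pi')_i\le(r_i)_++\sum_j\pi'_j(-r_j)_+$. Now use $(r_i)_+\le\beta\log(1/\pi_i)$ and $\pi'_j(-r_j)_+\le\beta\pi_j$. ∎

**Lemma 7.** *Suppose the Nash policy $\pi^\star$ is unique, and let $K\ge1$. There is a neighborhood of $\pi^\star$ from which every run of COMAL-DPO with $\beta_t\le K$ converges to $\pi^\star$.*

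*Proof.* Let $U=\operatorname{supp}\pi^\star$ and $g=M\pi^\star$. Tucker (1956) proved that every skew-symmetric $M$ admits $x\ge0$ with $Mx\le0$ and $x-Mx>0$. By uniqueness, $g=0$ on $U$ and $g<0$ off $U$.

Put $\mathcal N_\delta=\{\pi:\mathrm{KL}(\pi^\star\|\pi)\le\delta\}$. Consider a stage with $\pi,\pi'\in\mathcal N_\delta$ and $h\ge1/K$. Write $\sigma=\max_{i\in U}|r_i|$ and $\nu=\pi'(\mathcal Y\setminus U)$. Here $o(1)$ refers to $\delta\to0$, uniformly in $h$.

On $U$ we have $hr_i=o(1)$, so $\sigma=o(1)$. Off $U$, (3) then gives $\tanh r_j=g_j+o(1)$. Averaging (3) against $\pi^\star$ yields
$$\sum_{i\in U}\sum_j\pi^\star_i\pi'_j\tanh(r_i-r_j)=-\sum_{j\notin U}\pi'_jg_j .$$
The terms with $j\notin U$ cancel up to $o(\nu)$. Hence
$$(1-\nu)\langle\pi^\star,r\rangle=\sum_{j\in U}\pi'_jr_j+O(\sigma^3)+o(\nu).$$
Since $\sum_j\pi'_je^{-hr_j}=1$,
$$h\sum_{j\in U}\pi'_jr_j=\sum_{j\in U}\pi'_j(e^{-hr_j}-1+hr_j)+\sum_{j\notin U}\pi'_j(e^{-hr_j}-1)\ge c(h^2\sigma^2+h\nu),$$
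where $c>0$ depends only on the game. For a small fixed $\delta$ and some $c'>0$, it follows that
$$\mathrm{KL}(\pi^\star\|\pi)-\mathrm{KL}(\pi^\star\|\pi')=h\langle\pi^\star,r\rangle\ge c'(\sigma^2+\nu). \tag{9}$$

It remains to show that a long step cannot leave $\mathcal N_\delta$. As $\pi\to\pi^\star$, the stage of length $1/K$ tends to $\pi^\star$. Indeed, $r$ is bounded, so any limit restricts to a stage from $\pi^\star$ in the subgame on $U$. By Lemma 1, the only such stage is $(\pi^\star,0)$.

Choose $\delta'<\delta$ so that this stage maps the full-support policies of $\mathcal N_{\delta'}$ into $\mathcal N_\delta$. For such a starting policy and any $h\ge1/K$, (9) forbids $\mathrm{KL}(\pi^\star\|\pi')\in(\delta',\delta]$. By continuity in $h$, all these stages land in $\mathcal N_{\delta'}$.

Summing (9) along a run gives $\sigma_t,\nu_t\to0$. By (3), $M\pi^t\to0$ on $U$, while $M\pi^t$ stays negative off $U$. The gap tends to zero, so $\pi^t\to\pi^\star$ by uniqueness. ∎

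**Proof of Theorem 2.** Lemma 1 gives $\log(1/\pi_i^{t-1})\le\log(1/\pi_i^0)+RH_{t-1}$. Lemma 6 then gives
$$\operatorname{gap}(\pi^t)\le C_0\beta_tH_{t-1}=\frac{C_0}{H_t/H_{t-1}-1}.$$
If condition 2 holds, the gap tends to zero along a subsequence. When the Nash policy is unique, that subsequence converges to it, and Lemma 7 gives convergence of the whole run.

If condition 2 fails, the bounded schedule is $K$-tame for some $K$. Theorem 1 then refutes condition 1. ∎

**Proof of Proposition 1.** For $\beta\le1$ and all real $x$, we have $\tanh x\ge\beta(1-e^{-x/\beta})$. For $x\le0$, the right side is at most $x\le\tanh x$. For $x\ge0$, it is at most $1-e^{-x}\le\tanh x$. Consequently
$$\phi(0)\le-\beta\sum_j\pi'_j(1-\pi_j/\pi'_j)=0 .$$
Let response $i$ have margin at least $\delta>0$ against all others. Then $\phi(r_i)\ge\delta(1-\pi'_i)$, and so $r_i\ge\delta(1-\pi'_i)$. Thus $\log(\pi_i^t/\pi_i^{t-1})\ge\delta(1-\pi_i^t)$. Summing over $t$ shows that $\pi_i^t\to1$. ∎

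## E Proof of Theorem 3

### E.1 The Game

The responses are $A,B,1,2,3$, with numerical labels taken modulo 3. The three types are $\{A\}$, $\{B\}$ and $\{1,2,3\}$. Take any sufficiently small $a>0$, depending on $\ell$ and $K$, and set
$$M_{AB}=a,\qquad M_{Bi}=M_{iA}=a\kappa_i,\qquad M_{i+1,i}=b_i .$$
Here $0<b_i\le a^3$, $\kappa_2=\kappa_3=1$, and $a|\kappa_1-1|\le\min_ib_i/100$.

The kernel of $M$ is given by $\pi_i\propto b_{i+1}$ and $\pi_A=\pi_B=\sum_i\kappa_i\pi_i$. So the Nash policy is unique and has full support.

The subgame on $\{A,B,i\}$ has Nash policy $p_i=\theta_i(\kappa_i,\kappa_i,1)$, where $\theta_i=1/(1+2\kappa_i)$. Against $p_i$, responses $i+1$ and $i-1$ have margins $b_i\theta_i$ and $-b_{i-1}\theta_i$. Define $\rho_i^+=\psi(b_i\theta_i)$ and $\rho_i^-=\psi(b_{i-1}\theta_i)$. Then
$$\prod_i\frac{\rho_i^-}{\rho_i^+}=\frac{\psi(b_3\theta_1)\,\psi(b_1/3)}{\psi(b_1\theta_1)\,\psi(b_3/3)} .$$
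At $\theta_1=1/3$, this product equals 1. The derivative of its logarithm with respect to $\log\theta_1$ there is $J(b_3/3)-J(b_1/3)$, where $J(x)=x\psi'(x)/\psi(x)$.

Since $J(0^+)=1$ and $\psi$ is not linear near zero, $J$ is not constant on $(0,a^3/3]$. Choose $b_1,b_3$ to make the derivative nonzero, and take $b_2=a^3$. Then move $\kappa_1$ slightly away from 1, in the direction that makes the product exceed 1. Because the product exceeds 1, there are $\lambda_1,\lambda_2,\lambda_3>0$ with
$$\lambda_{i+1}\rho_i^+<\lambda_{i-1}\rho_i^-\qquad(i=1,2,3). \tag{10}$$

### E.2 Dynamics on the Boundary

In this subsection, stages may start from policies without full support. We still impose (1) for all five responses.

All margins have absolute value at most $2a$. For $|x|\le10a$ and $|v|\le2a$, Taylor's theorem and the parities of $f$ and $w$ give
$$|F(x,v)-(x-v)|\le\omega x^2,\qquad \tfrac12\le w(x)\le2,\qquad\partial_xF(x,v)\le2,$$
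where $\omega\to0$ as $a\to0$.

If $i$ maximizes $r$ and $k$ minimizes it, (1) implies
$$\sum_j\pi'_j\big[F(r_i-r_j,M_{ij})+F(r_j-r_k,M_{jk})\big]=0 .$$
If $r_i-r_k\ge10a$, every bracket would be at least $5a-4a-25\omega a^2>0$. Hence $\|r\|_\infty\le r_i-r_k<10a$. For every response $i$, we therefore have
$$r_i=(M\pi')_i+\langle\pi',r\rangle+\xi_i,\qquad|\xi_i|\le\omega\sum_j\pi'_j(r_i-r_j)^2 . \tag{11}$$
For $i$ of type $\alpha$, we also have $(M\pi')_i=a(Cm')_\alpha+O(a^3)$, where $m'$ is the type distribution of $\pi'$. By (2) and Lemma 2, a balanced type distribution stays balanced.

**Lemma 8.** *Consider a sequence of stages with $\beta_t\in[1/K,K]$, starting from a policy with balanced types and $\pi_1\pi_2\pi_3=0$. Then $\sum_{j=1}^3\lambda_jr_j^t$ converges to a negative limit.*

*Proof.* Choose $i$ with $\pi_i>0$ and $\pi_{i+1}=0$. Row $i$ of $M$ exceeds row $i-1$ by $b_{i-1}$ on columns $i-1$ and $i$, whose total mass is at least $1/4$. On columns $A$ and $B$, the two rows differ by at most $b_{i-1}/100$. Using (1) for response $i-1$,
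$$\sum_j\pi'_jF(r_{i-1}-r_j,M_{ij})=-\sum_j\pi'_jw(r_{i-1}-r_j)(M_{ij}-M_{i-1,j})\le-\frac{b_{i-1}}{10} .$$
Comparing with (1) for response $i$ gives $r_i-r_{i-1}\ge b_{i-1}/20$. Thus $\nu_t=\pi^t_{i-1}$ decays geometrically.

Let $W=\{A,B,i\}$ and $\sigma_t=\max_{j\in W}|r_j^t|$. Eventually every response in $W$ has mass at least $1/5$. Pinsker's inequality then gives
$$\langle\pi^t,r^t\rangle=\beta_t\mathrm{KL}(\pi^t\|\pi^{t-1})\ge2\beta_t(h_t\sigma_t/5)^2\ge\frac{2\sigma_t^2}{25K}.$$
Also $p_i^\top M\pi^t=O(\nu_t)$, and $|\xi_j|\le4\omega\sigma_t^2+O(\nu_t)$ on $W$. For $\omega\le1/(100K)$, (11) yields
$$\langle p_i,r^t\rangle\ge\frac{\sigma_t^2}{25K}-O(\nu_t).$$
The sums $\sum_{s\le t}h_s\langle p_i,r^s\rangle$ telescope and are bounded above. Hence $\sigma_t\to0$. By (11), $M\pi^t\to0$ on $W$, so $\pi^t\to p_i$.

Since $F$ is affine in its second argument, any limit point $x$ of $r_j^t$ satisfies $F(x,(Mp_i)_j)=0$. Therefore $r^t_i\to0$, $r^t_{i+1}\to\rho_i^+$ and $r^t_{i-1}\to-\rho_i^-$. Now apply (10). ∎

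**Proof of Theorem 3.** Put $\Phi(\pi)=\prod_{j=1}^3\pi_j^{\lambda_j}$. Step $t$ changes $\log\Phi$ by $h_t\sum_j\lambda_jr_j^t$.

We claim that there is an integer $k$ with the following property. Every run with coefficients in $[1/K,K]$ that starts with balanced types and $\Phi\le1/k$ reduces $\log\Phi$ by at least 1 at some time within $k$ steps.

Otherwise, take a violating run for each $k$. Policies, rewards and coefficients all lie in compact sets. A diagonal subsequence therefore converges to a sequence of stages as in Lemma 8. Its partial sums $\sum_{s\le t}h_s\sum_j\lambda_jr_j^s$ are all at least $-1$, which contradicts that lemma.

Start from any full-support policy whose type distribution has $V<1/100$ and for which $\Phi<1/k$. These policies form a nonempty open set. Apply the claim repeatedly. Since the increments of $\log\Phi$ are bounded, we obtain $\Phi(\pi^t)\to0$.

Every limit point thus lies in the compact set $\{\pi_1\pi_2\pi_3=0\}$. This set contains no Nash policy, so the gap has a positive minimum $c$ on it. ∎

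## F Limitations

**Model.** We analyze exact stages on raw on-policy comparisons. Finite inner loops, restricted policy classes and unbounded coefficients $\beta_t$ are not covered. Neither are methods that first estimate win rates and then generate BT labels from them, in which case DPO does compute the prox operator.

**Instances.** Theorem 1 uses preference probabilities extremely close to 0 and 1, and very small initial masses. Theorem 3 uses preferences near $1/2$, but its exploitability constant is correspondingly small. Neither theorem says how often the failure occurs in language-model training.

**Remaining Losses.** For general smooth losses, we prove only that a locally linear link is necessary. Whether a non-quadratic analytic loss with a linear link can retain COMAL's guarantee remains open.
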